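# Path Integral Control by Local Gaussian Approximation: Exact Orders and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the error made when a path integral control problem is split into $n$ short problems with fixed end points, each is solved by the best Gaussian variational approximation, and the solutions are combined exactly. We assume smooth coefficients of controlled growth, non-negative costs and constant noise.

For fully actuated first order plants, the error in the optimal cost has exact order $n^{-2}$ if the curl of the drift is not constant. Otherwise it has exact order $n^{-4}$ or is zero. For second order plants with a position dependent force, linear damping and a cost that is quadratic up to a function of position, the possibilities are $n^{-6}$, $n^{-10}$ and zero.

We identify the leading constants and show that no centrally symmetric local approximation improves them. The orders remain optimal among all path laws that are Gaussian given $n$ linear measurements of the path, even if the measurements are chosen adaptively.

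## 1 Introduction

Path integral control [2] reduces a class of non-linear stochastic control problems to a linear backward recursion. Rawlik, Toussaint and Vijayakumar [1] estimate this recursion from transition samples by a kernel embedding. Their method takes as input a weight $\Phi(x,y)$, which is itself the solution of a short control problem from $x$ to $y$. They conclude by suggesting that variational methods may suffice for these local problems, leaving the global structure to the recursion.

Here we determine how far this suggestion can be taken with Gaussian approximations, the usual choice for control and for diffusions [3, 4]. We evaluate the recursion exactly, so the error we study is a bias that more samples cannot remove. For the two classes of smooth, constant noise problems defined in Section 2, we find its order and leading constant (Theorem 1).

One might hope to do better by refining the grid where the problem is hard, or by replacing grid states with other linear features of the path. We show that neither improves the order, whichever Gaussians are used (Theorem 2). A skewed local law, in contrast, does improve it (Proposition 3).

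The closest earlier work is in quantum statistical mechanics. Feynman and Kleinert [5] condition on the time average of the path and optimise a Gaussian law for the rest. Partial averaging [6] conditions on $n$ Fourier coefficients and keeps the free Gaussian law for the rest. For zero drift and smooth potentials, its error is known to be of order $n^{-3}$, with an exact constant [7]. These are particular conditionally Gaussian schemes. We find the best order over all such schemes, which is $n^{-4}$ for zero drift and a non-quadratic cost.

For a single Gaussian on path space, there are existence results [9] and small noise analyses [10, 11]. In finite dimensions, third derivatives are known to govern the accuracy of Gaussian variational inference [12], and symmetry is known to limit posterior approximations [13]. We use both ideas. We know of no earlier lower bound covering all conditionally Gaussian approximations of a controlled diffusion.

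## 2 Path Integral Control

Fix a horizon $T$ and a start state $x_0\in\mathbb R^{d_x}$. Let $W$ be a standard Brownian motion in $\mathbb R^d$. The objective is
$$\mathbb E\Big[C_\bullet(X_T)+\int_0^T \big(C(X_t)+\tfrac12|u_t|^2\big)\,dt\Big].$$
The terminal cost $C_\bullet\ge0$ is continuous. The running cost $C\geq0$ is smooth, and it and all its derivatives grow at most polynomially. Throughout, *quadratic* means a polynomial of degree at most two. We consider two kinds of plant.

- **First order.** Here $d_x=d$ and $dx=(f(x)+u)\,dt+dW$.
- **Second order.** Here $x=(q,v)\in\mathbb R^{2d}$, with $dq=v\,dt$ and $dv=(f(x)+u)\,dt+dW$. We require $f(q,v)=g(q)-\Gamma v$ for a constant matrix $\Gamma$. The cost $C$ is the sum of a function $c(q)$ and a quadratic in $(q,v)$.

In both cases $f$ is smooth, and its derivatives of every positive order are bounded.

Let $P^0$ be the law of the uncontrolled path. The optimal cost is $J^*=-\log\Psi$, where $\Psi=\mathbb E_{P^0}e^{-C_\bullet-\int C}$. The optimally controlled path has law
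$$P^*=\Psi^{-1}e^{-C_\bullet-\int C}P^0,$$
and we write $\mathbb E^*$ for expectation under it. Every path law $Q$ satisfies
$$\mathbb E_Q\Big[C_\bullet+\int C\Big]+\mathrm{KL}(Q\|P^0)=J^*+\mathrm{KL}(Q\|P^*).\tag{1}$$
When the left side is finite, it is the cost of a history dependent control that generates $Q$ [16]. Thus $\mathrm{KL}(Q\|P^*)$ is the excess cost of that control.

Now let $h=T/n$ and $x_i=X_{ih}$. Let $P^0_{xy}$ be the uncontrolled law on $[0,h]$ conditioned on end points $x$ and $y$. The recursion of [1] is
$$\Psi_i(x)=\mathbb E_{P^0}\big[\Phi(x,x_{i+1})\Psi_{i+1}(x_{i+1})\mid x_i=x\big],\qquad \Phi(x,y)=\mathbb E_{P^0_{xy}}e^{-\int_0^hC},\tag{2}$$
with $\Psi_n=e^{-C_\bullet}$. Given the grid states, the pieces of the optimal path are independent. The piece from $x$ to $y$ has law $P_{xy}=\Phi(x,y)^{-1}e^{-\int C}P^0_{xy}$.

## 3 Composition of Local Solutions

Call a path law *symmetric* if it is invariant under the reflection $\omega\mapsto2m-\omega$ for some path $m$. Gaussian and Student processes are examples. Let $\mathcal F$ be either the family of all Gaussian laws on paths over $[0,h]$ or the family of all symmetric ones.

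The best variational substitute for $\Phi$ is given by
$$-\log\Phi^{\mathcal F}(x,y)=\inf_{Q\in\mathcal F}\Big\{\mathbb E_Q\int_0^hC+\mathrm{KL}(Q\|P^0_{xy})\Big\}=-\log\Phi(x,y)+D(x,y),$$
where $D(x,y)=\inf_{Q\in\mathcal F}\mathrm{KL}(Q\|P_{xy})$. As an infimum of a Borel function over an analytic set, $D$ is universally measurable.

Let $J_n$ be the value of $-\log\Psi_0(x_0)$ obtained by running (2) with $\Phi^{\mathcal F}$. Expanding the recursion gives
$$J_n-J^*=-\log\mathbb E^*\exp\Big(-\sum_{i<n}D(x_i,x_{i+1})\Big)\ \ge0.\tag{3}$$

### 3.1 Analytical One Step Error

A Gaussian law can absorb the linear and quadratic terms of the local log density. The leading error therefore comes from the cubic term, after removing whatever the end points determine. For first order plants, this term is described by
$$\Omega_{ij}=\partial_if_j-\partial_jf_i,\qquad V=C+\tfrac12|f|^2+\tfrac12\operatorname{div}f .$$

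For second order plants, let $\zeta$ be integrated Brownian motion in $\mathbb R^d$ on $[0,1]$, conditioned on $\zeta(1)=\dot\zeta(1)=0$. Colons denote Wick products, that is, products with their projection on polynomials of lower degree removed. Repeated indices are summed, and tensor norms are Euclidean over all ordered indices.

**Table 1.** The order $p$ and the error density $w$.

| Plant | Condition | $p$ | $w(x)$ |
|---|---|---|---|
| First order | $\Omega$ not constant | 2 | $\lVert\nabla\Omega(x)\rVert^2/360$ |
| First order | $\Omega$ constant, $V$ not quadratic | 4 | $\lVert\nabla^3V(x)\rVert^2/6720$ |
| Second order | $g$ not affine | 6 | $\frac12\operatorname{Var}\int_0^1\partial_j\partial_kg_i(q)\,{:}\zeta^k\dot\zeta^i\dot\zeta^j{:}\,dt$ |
| Second order | $g$ affine, $c$ not quadratic | 10 | $\frac1{72}\operatorname{Var}\int_0^1\partial_i\partial_j\partial_kc(q)\,{:}\zeta^i\zeta^j\zeta^k{:}\,dt$ |

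We call the remaining problems *exactly solvable*. They have $\Omega$ constant and $V$ quadratic, or $g$ affine and $c$ quadratic.

The appendix shows that in each row of the table
$$D(x,y)=h^{p+1}w(x)+O(h^{p+4/3}).\tag{4}$$
This holds uniformly outside a set of transitions whose probability is smaller than every power of $h$.

### 3.2 Finite Horizon Error

Define
$$A=\mathbb E^*\int_0^Tw(X_t)\,dt,\qquad B=\mathbb E^*\int_0^Tw(X_t)^2\,dt .$$

**Theorem 1.** *Under the assumptions of Section 2, let $\mathcal F$ be the Gaussian or the symmetric family. For an exactly solvable problem, $J_n=J^*$ for every $n\geq1$. For every other problem, $0<A,B<\infty$ and*
$$J_n-J^*=A\,(T/n)^p+O(n^{-p-1/3}),$$
*with $p$ and $w$ as in Table 1.*

The theorem holds for each individual problem. It shows that the possible errors have gaps. For a first order plant, an error of $o(n^{-2})$ must be $O(n^{-4})$, and an error of $o(n^{-4})$ must be zero.

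The first order condition for zero error, constant $\Omega$ and quadratic $V$, is the familiar condition behind the finite dimensional filters of Beneš [14] and Yau [15].

## 4 More General Approximations

### 4.1 Adaptive Linear Measurements

A *scheme of $k$ measurements* produces $Y=(Y_1,\dots,Y_k)$ with $Y_j=\ell_j(X)$. Each $\ell_j$ is a continuous scalar linear functional of the whole path, and may depend measurably on $Y_1,\dots,Y_{j-1}$.

Let $\mathcal Q_k$ be the set of path laws that are Gaussian conditionally on $Y$, for some such scheme. The law of $Y$ is unrestricted, as is the dependence of the conditional mean and covariance on $Y$. The scheme may be designed with full knowledge of the problem.

This class covers non-uniform grids, time averages, and Fourier or wavelet coefficients. It also covers nested grids in which each new node is placed according to the states at earlier nodes.

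Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. It is at most the KL divergence in either direction.

**Theorem 2.** *Under the assumptions of Section 2, every problem that is not exactly solvable satisfies*
$$\liminf_{k\to\infty}\,k^p\inf_{Q\in\mathcal Q_k}d_H^2(Q,P^*)\ \ge\ \frac A4\Big(\frac{A^2}{36B}\Big)^p,$$
$$\limsup_{k\to\infty}\,k^p\inf_{Q\in\mathcal Q_k}\mathrm{KL}(Q\|P^*)\ \le\ A\,(d_xT)^p .$$
*In particular, the least excess cost in (1) over $\mathcal Q_k$ is $\Theta(k^{-p})$, and a uniform grid attains this order.*

The lower bound does not depend on how the Gaussians are fitted. It therefore also applies to conditionally Gaussian path laws obtained by Laplace approximation or moment matching.

The proof reveals, in addition to the measurements, a uniform grid with a large multiple of $k$ cells. The optimal law then has a small, independent skewness in every cell. Any $k$ linear measurements can remove only a small fraction of the total.

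### 4.2 Skewed Local Laws

The symmetry assumption in Theorem 1 cannot be dropped. Following the skewing construction of [13], draw a Gaussian path and reflect it about its mean with a probability that depends on the path.

**Proposition 3.** *For every problem in Table 1 and every $\theta>0$, there is a path law $Q$ with*
$$\mathrm{KL}(Q\|P^*)=O(n^{-p-1+\theta})$$
*whose pieces, given the $n$ grid states, are generated independently in this way.*

## 5 Examples

**First order plants.** In one dimension $\Omega=0$, so the error is always $O(n^{-4})$. For $f=0$ and $C=x^4$ we get $w=3x^2/35$.

A kinematically controlled arm with revolute joints has $f=0$, and the squared distance from its end effector to a target is bounded. Unless this cost is constant, the order is exactly four.

Non-linearity of the drift does not by itself determine the order. The drift $f=\tanh x$ has $V=C+\frac12$, so it is exactly solvable for any non-negative quadratic $C$. The planar shear $f=(\sin x_2,0)$ has order two for every admissible cost.

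**Second order plants.** The pendulum $g(q)=-\sin q$ has order six, with any linear damping and any admissible cost. A point mass whose position cost is a quadratic plus a smooth, bounded, non-constant obstacle penalty has order ten.

## 6 Conclusion

For the problems considered, Gaussian local solutions are either exact or reach accuracy $\varepsilon$ with $\Theta(\varepsilon^{-1/p})$ steps, where $p\in\{2,4,6,10\}$. No adaptive choice of linear features lowers this exponent. The constant in Theorem 1 is exact, while those in Theorem 2 do not match.

Our bounds concern the variational value and the approximating path law. They do not restrict estimates of $J^*$ that cease to be variational bounds, such as high order quadratures [8], or policies obtained by further processing of the value function. Discontinuous obstacles, state dependent noise and mixtures over hidden variables are outside our assumptions.

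## A Proofs and Derivations

The constant $K$ may change from line to line. It is absolute in Section A.1. Afterwards it may depend on the problem and on fixed exponents, but not on $h$, the end points or the approximating law. We write $\|\cdot\|_\kappa$ for the $L^\kappa$ norm and omit the index when $\kappa=2$.

### A.1 General Results for Gaussian Measures

Let $\gamma$ be a Gaussian measure on a separable Banach space, with Cameron–Martin space $\mathcal H$. A *polynomial of degree at most $j$* is an $L^2$ limit of such polynomials in continuous linear functionals.

The *third chaos* consists of the polynomials of degree at most three that are orthogonal to those of degree at most two. Its elements are the multiple integrals $H=I_3(\Theta)$ of symmetric Hilbert–Schmidt trilinear forms $\Theta$ on $\mathcal H$. They are odd about the mean of $\gamma$ and satisfy $\|H\|^2=6\|\Theta\|^2$.

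We use four standard facts [17–19].

**(F1)** On polynomials of degree at most three, $\|\cdot\|_\kappa\le K_\kappa\|\cdot\|$ for every finite $\kappa$.

**(F2)** Two Gaussian measures are equivalent or mutually singular. The translate of $\gamma$ by $m$ is equivalent to $\gamma$ exactly when $m\in\mathcal H$. Its density is then $\exp(I_1(m)-|m|^2/2)$, where $|m|$ is the norm in $\mathcal H$.

**(F3)** A polynomial $G$ of degree at most two can be written as $c_0+\sum_j(a_j\xi_j+b_j(\xi_j^2-1))$ in suitable independent standard Gaussian coordinates. Consequently, $e^G\gamma$ is a multiple of a Gaussian measure whenever it is finite. Moreover, for each real $t$ we have $\mathbb Ee^{tG}\le2$ once $\|G\|$ is below a threshold depending only on $t$.

**(F4)** Given the outcome $y$ of $k$ adaptive measurements, the conditional law $\gamma_y$ is Gaussian. Its Cameron–Martin space $\mathcal H_y\subset\mathcal H$ is the common kernel of the functionals used. A polynomial of degree at most three with third chaos component $I_3(\Theta)$ remains such a polynomial under almost every $\gamma_y$, with third chaos component $I_3(\Theta|_{\mathcal H_y})$.

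The first part of (F4) follows by conditioning on one measurement at a time. The last part is immediate for polynomials in finitely many functionals, by comparing terms of top degree. It extends to the general case, with jointly measurable versions, along a rapidly $L^2$ convergent sequence.

**Lemma 4.** *Let $0\le\psi\in L^2(\gamma)$, and suppose that $\psi^2\gamma$ is zero or a multiple of a symmetric law. Then every $H$ in the third chaos satisfies*
$$|\langle\psi,H\rangle|\le K\|\psi-1\|^2\|H\|.$$

*Proof.* Translate so that $\gamma$ is centred. Put $\sigma=\|\psi-1\|$ and $H=I_3(\Theta)$. If $\sigma\ge1/4$, the claim follows from Cauchy–Schwarz and $\mathbb EH=0$.

Otherwise $\psi^2\gamma$ is non-zero and symmetric about some $m$. It is absolutely continuous with respect to both $\gamma$ and the translate of $\gamma$ by $2m$. Hence $m\in\mathcal H$ by (F2). Define
$$e_m=\exp(I_1(m)-|m|^2),\qquad(\mathcal R\phi)(\omega)=e_m(\omega)\,\phi(2m-\omega).$$
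By (F2), $\mathcal R$ is an isometric involution of $L^2(\gamma)$, so it is self-adjoint. Symmetry means that $\mathcal R\psi=\psi$. Therefore
$$2(1-e^{-|m|^2/2})=\|\mathcal R1-1\|^2\le4\sigma^2,$$
which gives $|m|\le3\sigma$.

Since $H$ is odd, $\mathcal RH=-e_mH(\cdot-2m)$. For $z\in\mathcal H$ we have
$$H(\cdot+z)-H=3I_2(\Theta(z,\cdot,\cdot))+3I_1(\Theta(z,z,\cdot))+\Theta(z,z,z).$$
Together with (F1) and $\|e_m-1\|_4\le K|m|$, this yields $\|H+\mathcal RH\|\le K|m|\,\|H\|$. Finally,
$$2\langle\psi,H\rangle=\langle\psi,H+\mathcal RH\rangle=\langle\psi-1,H+\mathcal RH\rangle+e^{-|m|^2/2}\Theta(m,m,m).$$
Both terms are at most $K\sigma^2\|H\|$ in absolute value. ∎

**Lemma 5.** *Let $P=(1+r)^2\gamma$ be a probability measure with $r\geq-1$. Let $H$ belong to the third chaos, and suppose that*
$$\|H\|\le\epsilon\le1,\qquad\|r-H/2\|\le\delta\le\epsilon .$$

*(a) Every symmetric law $Q$ satisfies*
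$$\mathrm{KL}(Q\|P)\ge\tfrac12\|H\|^2-K(\epsilon\delta+\epsilon^{5/2}).$$

*(b) Suppose that $\gamma$ is a finite product and $H=\sum_iH_i$, with $H_i$ in the third chaos of the $i$th factor. If $Q$ is Gaussian given $k$ adaptive measurements, then*
$$d_H^2(Q,P)\ge\tfrac14\|H\|^2-\tfrac34\sqrt k\,\Big(\sum_i\|H_i\|^4\Big)^{1/2}-K(\epsilon\delta+\epsilon^3).$$

*Proof.* (a) We may assume $\mathrm{KL}(Q\|P)\le\epsilon^2$. Then $Q=(1+s)^2\gamma$ with $s\ge-1$ and $\|r-s\|\le\epsilon$. In particular $\|r\|,\|s\|\le3\epsilon$. Lemma 4 gives $|\langle s,H\rangle|\le K\epsilon^3$.

Put $\tau=\sqrt\epsilon$ and $Z=H\mathbf 1_{|H|\le\tau}$. By (F1),
$$\|H-Z\|\le\|H\|_4^2/\tau\le K\epsilon^{3/2}.$$
It follows that
$$\mathbb E_PZ-\mathbb E_QZ=\mathbb E_\gamma\big[(2(r-s)+r^2-s^2)Z\big]\ge\|H\|^2-K(\epsilon\delta+\epsilon^{5/2}),$$
$$\mathbb E_PZ^2\le(\|H\|+\tau\|r\|)^2\le\|H\|^2+K\epsilon^{5/2}.$$
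The variational formula for relative entropy gives
$$\mathrm{KL}(Q\|P)\ge-\mathbb E_QZ-\log\mathbb E_Pe^{-Z}\ge\mathbb E_PZ-\mathbb E_QZ-\tfrac12e^\tau\,\mathbb E_PZ^2 .$$
Substituting the two estimates proves (a).

(b) Let $(1+s)^2\gamma$, with $s\ge-1$, be the absolutely continuous part of $Q$. Then $d_H^2(Q,P)\ge\|r-s\|^2$. We may assume $\|r-s\|\le\epsilon$, so that $\|s\|\le3\epsilon$.

For $\gamma$-almost every outcome $y$, the measure $(1+s)^2\gamma_y$ is a multiple of the part of $Q_y$ that is absolutely continuous with respect to $\gamma_y$. By (F2), it is zero or a multiple of a Gaussian law.

Write $H=I_3(\Theta)$. Let $H'$ equal $I_3(\Theta|_{\mathcal H_y})$ on the fibre $\{Y=y\}$. Its norm on each fibre is at most $\epsilon$, and (F4) gives $\langle H,H'\rangle=\|H'\|^2$. Applying Lemma 4 on each fibre and integrating,
$$|\langle s,H'\rangle|\le K\epsilon\|s\|^2\le K\epsilon^3 .$$
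Hence
$$\|r-s\|^2\ge\langle r-s,H'\rangle-\tfrac14\|H'\|^2\ge\tfrac14\|H'\|^2-K(\epsilon\delta+\epsilon^3).\tag{5}$$

It remains to bound the loss from restricting $\Theta$. Define a positive operator $N$ on $\mathcal H$ by $\langle z,Nz\rangle=\|\Theta(z,\cdot,\cdot)\|^2$. It is block diagonal over the factors, and its $i$th block has trace $\|H_i\|^2/6$. Therefore
$$\|N\|_{\rm HS}\le\tfrac16\Big(\sum_i\|H_i\|^4\Big)^{1/2}.$$
Let $\pi$ be the orthogonal projection onto $\mathcal H_y^\perp$, which has rank at most $k$. In a basis adapted to $\mathcal H_y$, every entry of $\Theta$ lost by restriction has at least one of its three indices in $\mathcal H_y^\perp$. Thus
$$\|\Theta\|^2-\|\Theta|_{\mathcal H_y}\|^2\le3\operatorname{tr}(\pi N)\le3\sqrt k\,\|N\|_{\rm HS}.$$
Multiply by six, average over $y$, and substitute in (5). ∎

### A.2 Convergence of the Approximations

Consider a problem in Table 1. Set $a=(p+1)/2\ge3/2$ and fix $0<\eta\le1/100$. We write $O(h^\infty)$ for a quantity that is $O(h^\kappa)$ for every $\kappa$. The following lemma is proved in Section A.3.

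**Lemma 6.** *For small $h$ there is a measurable set of "good" pairs $(x,y)$, all with $|x|\le\log(1/h)$, that has two properties.*

*First, the event $\mathcal G$ that every pair $(x_i,x_{i+1})$ is good satisfies $P^*(\mathcal G)=1-O(h^\infty)$.*

*Second, each good pair has a Gaussian law $\gamma_{xy}$, depending measurably on the pair, such that $P_{xy}\propto e^R\gamma_{xy}$. Under $\gamma_{xy}$, the variable $R$ is centred and there is an $H$ in the third chaos with*
$$\|H\|^2=2h^{p+1}w(x)\big(1+O(h^{1/2})\big),\qquad\|R-H\|_8\le Kh^{a+1/2-\eta},\qquad\|e^R\|\le Kh^{-\eta}.$$

We record two consequences. Since $w$ grows polynomially, (F1) gives $\|H\|_8,\|R\|_8\le Kh^{a-\eta}$. We apply Hölder's inequality to the Taylor bounds
$$|e^R-1-R-R^2/2|\le|R|^3(1+e^R),\qquad|e^{R/2}-1-R/2|\le R^2(1+e^{R/2}).$$
The first remainder is $O(h^{3a-4\eta})$ in $L^1$, and the second is $O(h^{2a-3\eta})$ in $L^2$. Therefore
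$$\mathrm{KL}(\gamma_{xy}\|P_{xy})=\log\mathbb Ee^R=h^{p+1}w(x)+O(h^{p+4/3}),\tag{6}$$
$$\big\|\sqrt{dP_{xy}/d\gamma_{xy}}-1-H/2\big\|\le Kh^{a+1/2-\eta}.\tag{7}$$

Next, put
$$A_n=h\sum_{i<n}w(x_i),\qquad B_n=h\sum_{i<n}w(x_i)^2 .$$
The function $w$ and its gradient grow polynomially, and $P^*\le\Psi^{-1}P^0$. The usual moment and increment bounds for $P^0$ show that $A$ and $B$ are finite, and that
$$\mathbb E^*[A_n\mathbf 1_{\mathcal G}]=A+O(h^{1/2}),\qquad\mathbb E^*[B_n\mathbf 1_{\mathcal G}]=B+O(h^{1/2}).\tag{8}$$
On $\mathcal G$, both sums are bounded by a power of $\log(1/h)$.

**Proof of Theorem 1.** For an exactly solvable problem, Lemma 7 below shows that $P_{xy}$ is Gaussian almost everywhere. Then $D=0$, and (3) gives $J_n=J^*$.

For the other problems, Lemma 7 shows that the continuous function $w\geq0$ is not identically zero. The law $P^*$ is equivalent to that of the free plant, with $f=u=0$, whose marginals have full support at positive times. Hence $A,B>0$.

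For a good pair, (6) bounds $D$ from above. For the lower bound, apply Lemma 5(a) to (7), with $\epsilon=Kh^{a-\eta}$ and $\delta=Kh^{a+1/2-\eta}$. This proves (4) for both families.

Summing over the cells, on $\mathcal G$ we have
$$\sum_{i<n}D(x_i,x_{i+1})=h^pA_n+O(h^{p+1/3}).$$
Off $\mathcal G$, the exponential in (3) lies in $[0,1]$. By (8), its expectation is therefore $1-Ah^p+O(h^{p+1/3})$. Taking logarithms completes the proof. ∎

**Proof of Theorem 2.** For the upper bound, take $n=\lfloor k/d_x\rfloor$. Draw the grid states from $P^*(\cdot\mid\mathcal G)$ and fill in the cells independently using $\gamma_{x_ix_{i+1}}$. The resulting law $Q$ belongs to $\mathcal Q_k$. The chain rule gives
$$\mathrm{KL}(Q\|P^*)=-\log P^*(\mathcal G)+\mathbb E^*\Big[\sum_{i<n}\mathrm{KL}(\gamma_{x_ix_{i+1}}\|P_{x_ix_{i+1}})\,\Big|\,\mathcal G\Big].\tag{9}$$
By (6) and (8), this is $(A+o(1))h^p$.

For the lower bound, let $Q\in\mathcal Q_k$ have measurements $Y$. Choose
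$$n=\lceil36BTk/A^2\rceil,\qquad\text{so that}\qquad3\sqrt{khB}\le A/2 .$$
Let $\mathbf x$ denote the grid states. Conditioning a Gaussian law on linear functionals leaves it Gaussian, so $Q$ is Gaussian given $(Y,\mathbf x)$. Hence, for $Q$-almost every $\mathbf x$, the conditional law $Q_{\mathbf x}$ is Gaussian given $Y$.

Fix such an $\mathbf x\in\mathcal G$, and let $\gamma=\bigotimes_i\gamma_{x_ix_{i+1}}$. The square root of the density of $P^*_{\mathbf x}$ with respect to $\gamma$ is
$$1+r=\prod_i(1+r_i),$$
where the $r_i$ are independent. By (7), each $r_i$ is within $Kh^{a+1/2-\eta}$ of $H_i/2$.

Put $\sigma^2=\sum_i\|r_i\|^2\le Kh^{p-2\eta}$ and $\bar r_i=r_i-\mathbb Er_i$. Normalisation gives $\mathbb Er_i=-\|r_i\|^2/2$. Expand the product into the mutually orthogonal products of the $\bar r_i$. All coefficients lie in $[1-\sigma^2/2,1]$. The terms with at least two factors have total squared norm at most $e^{\sigma^2}-1-\sigma^2\le\sigma^4$. Thus
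$$\Big\|r-\sum_i\bar r_i\Big\|\le K\sigma^2 .$$
The variables $\bar r_i-H_i/2$ are independent and centred. For $H=\sum_iH_i$, we conclude that
$$\|H\|\le Kh^{p/2-\eta},\qquad\|r-H/2\|\le Kh^{p/2+1/2-\eta}.$$
Lemma 5(b) now gives $d_H^2(Q_{\mathbf x},P^*_{\mathbf x})\ge L(\mathbf x)$, where
$$L(\mathbf x)=\tfrac12h^p\big(A_n-3\sqrt{khB_n}\big)-Kh^{p+1/3}.$$
Set $L=0$ off $\mathcal G$, so that the inequality holds there too. The function $L$ does not depend on $Q$.

The affinity $1-d_H^2(Q,P^*)/2$ is the integral of the conditional affinities against the geometric mean of the two laws of $\mathbf x$. By Cauchy–Schwarz,
$$1-\tfrac12d_H^2(Q,P^*)\le\big(\mathbb E^*(1-L/2)^2\big)^{1/2}\le1-\tfrac12\mathbb E^*L+\tfrac18\mathbb E^*L^2 .$$
By (8) and Jensen's inequality, $\mathbb E^*L\ge(A/4-o(1))h^p$. Also $\mathbb E^*L^2=o(h^p)$. Since $kh\to A^2/(36B)$, the lower bound follows. ∎

**Proof of Proposition 3.** For a good pair, draw a path from $\gamma_{xy}$. Keep it with probability $(1+\tanh H)/2$, and otherwise reflect it about the mean. Since $H$ is odd, the resulting law is
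$$Q_{xy}=(1+\tanh H)\gamma_{xy}=\frac{e^H}{\cosh H}\,\gamma_{xy}\le2\gamma_{xy}.$$
Let $S$ be $R-H+\log\cosh H$, centred under $Q_{xy}$. Then $P_{xy}\propto e^SQ_{xy}$. Since $0\le\log\cosh H\le H^2/2$, Lemma 6 gives $\|S\|_4\le Kh^{a+1/2-\eta}$ under $\gamma_{xy}$. Hence
$$\mathrm{KL}(Q_{xy}\|P_{xy})=\log\mathbb E_{Q_{xy}}e^S\le\mathbb E_{Q_{xy}}[S^2(1+e^S)]\le K\,\mathbb E_{\gamma_{xy}}[S^2(1+e^R)]\le Kh^{p+2-3\eta}.$$
Use these local laws in place of $\gamma_{xy}$ in (9), with $3\eta\le\theta$. ∎

### A.3 Auxiliary Results

Let $\mathbb W_x$ be the Gaussian law on $[0,h]$ of the free plant started at $x$, and let $\beta_{xy}$ be its bridge to $y$. By Girsanov's theorem, for every $x$ and almost every $y$,
$$P_{xy}\propto e^F\beta_{xy},\qquad F=\int_0^hf(X)\cdot dW-\int_0^h\big(C+\tfrac12|f|^2\big)(X)\,dt .$$
We take a version of $F$ that is jointly measurable in $x$ and the path.

Say that a variable has *size $h^\alpha$* if, for every finite $\kappa$, its $L^\kappa(\mathbb W_x)$ norm is at most $K(1+|x|)^Kh^\alpha$ for $h\le1$.

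**Lemma 7.** *For a problem in Table 1, $w\not\equiv0$ and*
$$F=\varphi(x,X_h)+\Pi+\rho .$$
*Here $\varphi$ has size $h^{1/2}$, $\Pi$ is a polynomial of degree at most three and size $h$, and $\rho$ has size $h^{a+1/2}$. Under almost every $\beta_{xy}$, the third chaos component $H_0$ of $\Pi$ satisfies $\|H_0\|^2=2h^{p+1}w(x)$.*

*For an exactly solvable problem and any $h$, almost every $P_{xy}$ is Gaussian.*

*Proof.* The size estimates below follow from Taylor's theorem, Brownian scaling and the Burkholder–Davis–Gundy inequality. Let $b(s,t)=s\wedge t-st$ be the covariance of the unit Brownian bridge. Direct integration gives
$$\int_0^1b(t,t)^2dt=\tfrac1{30},\qquad\iint b^2=\tfrac1{90},\qquad\iint b^3=\tfrac1{560}.$$

*Row 1.* Here $X=x+W$. Expand $f$ to second order and $C+\frac12|f|^2$ to first order about $x$. Take $\varphi=f(x)\cdot W_h$, and let $\Pi$ collect the other polynomial terms. The remainder has size $h^2$.

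The cubic term is $\frac12\partial_j\partial_kf_i(x)\int W^jW^kdW^i$. Rescale time to $[0,1]$, which extracts a factor $h^{3/2}$. At indices $(i_1,i_2,i_3)$, the symmetric kernel of this term is
$$\tfrac16(\alpha_1\chi_1+\alpha_2\chi_2+\alpha_3\chi_3).$$
Here $\chi_l$ indicates that the $l$th of the three times is the largest, $\alpha_1=\partial_{i_2}\partial_{i_3}f_{i_1}$, and $\alpha_2,\alpha_3$ are defined by permutation.

By (F4), conditioning on the end point centres the kernel in each time variable. Write $\bar\chi_l$ for the centred indicators. Centring $\chi_3$ in its first two variables gives $e_t\otimes e_t$, where $e_t=\mathbf 1_{[0,t]}-t$ and $\langle e_s,e_t\rangle=b(s,t)$. Centring in $t$ then gives
$$\|\bar\chi_l\|^2=\tfrac1{30}-\tfrac1{90}=\tfrac1{45}.$$
The three centred indicators sum to zero, so their pairwise inner products are $-1/90$. Thus
$$\Big\|\sum_l\alpha_l\bar\chi_l\Big\|^2=\tfrac1{90}\sum_{l<l'}(\alpha_l-\alpha_{l'})^2 .$$
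Each difference is an entry of $\nabla\Omega$. For example, $\alpha_1-\alpha_2=\partial_{i_3}\Omega_{i_2i_1}$. Summing over the indices,
$$\|H_0\|^2=6\cdot\tfrac1{36}\cdot\tfrac3{90}\,h^3\|\nabla\Omega(x)\|^2=\tfrac1{180}h^3\|\nabla\Omega(x)\|^2 .$$

*Row 2.* If $\Omega$ is constant, then $f=Mx+\nabla U_0$ for a constant antisymmetric matrix $M$. Itô's formula gives
$$F=\big[U_0(X_h)-U_0(x)+Mx\cdot W_h\big]+\int_0^hMW\cdot dW-\int_0^hV(x+W)\,dt.\tag{10}$$
Take the bracket as $\varphi$ and expand $V$ to third order. The remainder has size $h^3$. The cubic term is $-\frac16\int\nabla^3V(x)[W,W,W]\,dt$. Wick's formula under the bridge gives
$$\|H_0\|^2=\tfrac6{36}\,h^5\|\nabla^3V(x)\|^2\iint b^3=\tfrac1{3360}h^5\|\nabla^3V(x)\|^2 .$$
In both first order rows, the stated condition gives $w\not\equiv0$.

*Rows 3 and 4.* Let $x=(q,v)$. Under $\mathbb W_x$ we have $v_t=v+W_t$ and $q_t=q+tv+Z_t$, where $Z_t=\int_0^tW_s\,ds$ has size $h^{3/2}$. Integrating $\int g(q_t)\cdot dv_t$ by parts gives
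$$F=\big[g(q_h)\cdot v_h-g(q)\cdot v-\Gamma v\cdot W_h\big]-\int_0^h\Gamma W\cdot dW-\int_0^hU(q_t,v_t)\,dt,\tag{11}$$
where
$$U(q,v)=\partial_jg_i(q)v^iv^j+C(q,v)+\tfrac12|g(q)-\Gamma v|^2 .$$
Again take the bracket as $\varphi$. The function $U$ is quadratic in $v$. The coefficients of its terms of degree two in $v$ are $\partial_jg_i(q)$ plus constants.

In row 3, expand $U$ to first order in $Z_t$ about $q+tv$. The integrated remainder has size $h^4$. The only cubic term is
$$-\int_0^h\partial_j\partial_kg_i(q+tv)\,Z^kW^iW^j\,dt .$$
Replacing $q+tv$ by $q$ in this term adds a remainder of size $h^{9/2}$.

In row 4, $U$ equals $c(q)$ plus a quadratic. Expand $c$ to third order in $Z_t$, and evaluate the cubic coefficient at $q$. The remainders have sizes $h^7$ and $h^{13/2}$. The cubic term is $-\frac16\int\nabla^3c(q)[Z,Z,Z]\,dt$.

Under the bridge, the centred pair $(Z_{ht},W_{ht})$ has the law of $(h^{3/2}\zeta_t,h^{1/2}\dot\zeta_t)$. The two cubic terms therefore scale as $h^{7/2}$ and $h^{11/2}$, which gives the stated values of $\|H_0\|^2$.

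It remains to check that $w\not\equiv0$. A Wick integral in Table 1 vanishes only if its cubic form vanishes on the Cameron–Martin space of $\zeta$. That space contains all smooth paths $z$ supported in $(0,1)$. Fix a non-zero bump function $\chi\ge0$ supported there.

In row 4, the paths $z=\chi e$ with $e\in\mathbb R^d$ show that $w(x)=0$ forces $\nabla^3c(q)=0$.

In row 3, take $z=\chi(t)(e+\nu^{-1/2}e'\sin\nu t)$. As $\nu\to\infty$, the cubic form divided by $\nu$ tends to
$$\tfrac12\,\partial_j\partial_kg_i(q)\,e_ke'_ie'_j\int\chi^3 .$$
If this vanishes for all $e$ and $e'$, then $\partial_j\partial_kg_i(q)$ is antisymmetric in $(i,j)$. It is also symmetric in $(j,k)$, and a tensor with both properties is zero. So $w\equiv0$ would force $g$ to be affine.

*Exactly solvable problems.* By (10) or (11), $F$ is a function of the end points plus a polynomial of degree at most two. Since $\mathbb E_{\mathbb W_x}e^F\le1$, the variable $e^F$ is integrable under almost every bridge. Now apply (F4) and (F3). ∎

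**Proof of Lemma 6.** Call $(x,y)$ good if $|x|\le\log(1/h)$, the conclusions of Lemma 7 hold at $(x,y)$, and, under $\beta=\beta_{xy}$,
$$|\varphi(x,y)|\le1,\qquad\|\Pi\|\le h^{1-\eta},\qquad\|\rho\|_{16}\le h^{a+1/2-\eta},\qquad\mathbb Ee^{4F}\le h^{-\eta}.\tag{12}$$

*Probability of good pairs.* Let $\Lambda\ge e^F$ be the Girsanov density of the uncontrolled plant with respect to $\mathbb W_x$. For fixed $\kappa\ge1$ and $|x|\le\log(1/h)$, Cauchy–Schwarz and the exponential supermartingale give
$$\mathbb E\Lambda^\kappa\le\Big(\mathbb E\exp\Big((2\kappa^2-\kappa)\int_0^h|f|^2\Big)\Big)^{1/2}\le2$$
for small $h$. The last step uses $\int_0^h|f|^2\le Kh(\log^2(1/h)+\sup|W|^2)$.

Each threshold in (12) exceeds the corresponding unconditional bound by a power of $1/h$. Conditional Jensen and Markov's inequality, with arbitrarily high moments, show that (12) fails with $\mathbb W_x$-probability $O(h^\infty)$. This is uniform over $|x|\le\log(1/h)$. The bound on $\mathbb E\Lambda^2$ transfers the estimate to the uncontrolled plant.

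By Gronwall's inequality, $\sup_{t\le T}|X_t|$ has Gaussian tails under $P^0$. A union bound over the cells, together with $P^*\le\Psi^{-1}P^0$, gives $P^*(\mathcal G)=1-O(h^\infty)$.

*The local Gaussian.* Fix a good pair. Under $\beta$, the variable $G=\Pi-H_0$ has degree at most two and satisfies $\|G\|\le h^{1-\eta}$. Define $\gamma=\gamma_{xy}\propto e^G\beta$, which is Gaussian by (F3). By (F1) and (F3),
$$\|d\gamma/d\beta-1\|_{L^2(\beta)}\le Kh^{1-\eta},\qquad\|d\beta/d\gamma\|_{L^2(\gamma)}\le K .$$
An $L^\kappa$ norm under either measure is therefore at most $K$ times the $L^{2\kappa}$ norm under the other. By (F1), the two measures have the same polynomials of each degree up to three, with equivalent norms.

Let $H$ be the third chaos component of $H_0$ under $\gamma$. For every polynomial $S$ of degree at most two,
$$|\mathbb E_\gamma H_0S|=\big|\mathbb E_\beta[(d\gamma/d\beta-1)H_0S]\big|\le Kh^{1-\eta}\|H_0\|_{L^2(\beta)}\|S\|_{L^2(\gamma)} .$$
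Taking $S=H_0-H$ and using (F1), we obtain
$$\|H_0-H\|_{L^8(\gamma)}\le Kh^{1-\eta}\|H_0\|_{L^2(\beta)}.$$
In the same way, $\mathbb E_\gamma H_0^2=(1+O(h^{1-\eta}))\,\mathbb E_\beta H_0^2$. With Lemma 7, these estimates give the claimed value of $\|H\|^2$.

Finally, let $R$ be $H_0+\rho=F-\varphi-G$, centred under $\gamma$. Then $P_{xy}\propto e^R\gamma$. The bound on $\|R-H\|_8$ follows from the last display and (12). Since $\varphi$ and the centring constant are bounded,
$$\mathbb E_\gamma e^{2R}\le K\,\mathbb E_\beta e^{2F-G}\le K\big(\mathbb E_\beta e^{4F}\big)^{1/2}\le Kh^{-\eta/2}.$$
This proves the remaining estimate. ∎
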